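# Learning Preference Constraints from One Question per Person

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maximize a known reward when almost everyone in a population must accept the result. Each person has an unknown convex set of acceptable decisions. Each query shows one decision to one new person, who answers yes or no. The decisions that most people accept need not form a convex set, and no individual's constraint can be learned.

We determine the query complexity of this problem. Suppose that the answer may be rejected by an $\varepsilon$ fraction of the population, and must compete, up to precision $\rho$, with every decision rejected by at most an $\varepsilon/\kappa$ fraction. In dimension $d$, and for every $\kappa\ge10$, the complexity is
$$\varepsilon^{-1}\exp\big(\Theta(d\log(1/\rho)/\kappa)\big)$$
up to a factor polynomial in $d$ and $\log(1/\rho)$. A Metropolis walk on an ensemble of Gaussians attains this bound in both queries and running time. A superpolynomial lower bound persists for nearly the same range of $\kappa$ when each person has a single linear constraint. If people can be questioned repeatedly, the exponent becomes $\Theta(d/\kappa)$. Asking each person only once therefore costs a factor of order $\log(1/\rho)$ in the exponent.

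## 1 Introduction

Many design problems pair an objective that is easy to compute with a constraint that only people can evaluate. Lindner et al. (2022) proposed to learn such constraints interactively, and only as far as the known objective requires. Their model has one linear constraint, shared by everybody and observed with noise. They leave multiple and non-additive constraints to future work.

Their opening example, adapted from Gelbart et al. (2014), already points beyond that model. A manufacturer wants the lightest cookie that 95% of its customers like. Each customer enjoys a range of recipes, and these ranges differ. A taste test typically records one verdict from a person who is never seen again. The same holds for a driving controller that passengers rate after a single ride.

If everybody agrees, the problem is classical. Given a small acceptable ball, one can optimize over a convex set with polynomially many yes/no queries (Grötschel et al., 1988). Disagreement removes both ingredients of this result. The set of decisions that 95% of people accept need not be convex, and no two answers refer to the same constraint.

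We ask how much of the classical result survives. We measure this by the *slack* $\kappa$: the returned decision may be rejected $\kappa$ times as often as the decisions it competes with.

**Contributions.** We formalize the problem in Section 3 and determine its complexity for every slack $\kappa\ge10$. The table lists the bounds. It writes $L=\log(1/\rho)$ and omits factors polynomial in $d$, $L$ and $1/\varepsilon$.

| Questions per person | Each person's constraint | Lower bound | Upper bound |
|---|---|---|---|
| One | Convex | $\exp(c\,dL/\kappa)$ | $\exp(C\,dL/\kappa)$ |
| One | One linear inequality | $\exp\big(c\min\{d,\frac{dL}{\kappa\log d}\}^{1/3}\big)$ | $\exp(C\,dL/\kappa)$ |
| Unlimited | Convex | $\exp(c\,d/\kappa)$ | $\exp(C\,d/\kappa)$ |

The first row is the main result (Sections 3.1 and 3.3). It shows that the problem is solvable in polynomial time exactly when $\kappa=\Omega(dL/\log(dL))$. The required slack thus grows with the number of digits of precision as well as with the dimension. The third row (Section 3.4) shows that the dependence on precision comes entirely from asking each person only once.

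## 2 Related Work

Constrained pure exploration in linear bandits assumes fixed constraint parameters and noisy linear observations (Lindner et al., 2022; Camilleri et al., 2022; Gangrade et al., 2024). We make no parametric assumption, and the constraint changes with every query. In exchange, we assume a convex decision set and a small acceptable ball to start from.

Optimization over one convex set with a membership oracle needs a nearly quadratic number of queries (Lee et al., 2018; Vempala, 2026). This is the case of a unanimous population.

Our problem is a *chance-constrained program*. The standard methods solve a program built from sampled constraints (Calafiore and Campi, 2005; Luedtke and Ahmed, 2008) or use a convex surrogate (Nemirovski and Shapiro, 2006). They need access to the constraints themselves. The closest work in motivation is by Choo et al. (2026) and Teh and Goldberg (2026), who find acceptable lotteries from accept/reject queries to agents with linear constraints. They recover the constraints of individual agents through repeated questions, which our main model does not allow.

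Zeroth-order methods also exist for approximately convex functions (Belloni et al., 2015; Risteski and Li, 2016) and for star-convex functions (Lee and Valiant, 2016). Rejection rates need not belong to either class.

Our proofs borrow several ideas. Hiding a random direction is a standard route to oracle lower bounds, used for example by Risteski and Li (2016). Our task is to do this with a population of convex sets, only a small minority of which reject the optimum. For linear constraints we use Chebyshev extrapolation, in the spirit of Linial and Nisan (1990).

The algorithm draws on projective transformations (Karmarkar, 1984), on growing a Gaussian while controlling its failure rate (Kjellström and Taxén, 1981), and on affine-invariant ensembles (Goodman and Weare, 2010). Lee and Valiant (2016) also compare derivatives in the mean and the width of a Gaussian. Zhang et al. (2017) bound hitting times by constructing a vector field, and our analysis follows this strategy with a new field.

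## 3 The Population-Constrained Optimization Problem

Let $B_r$ be the closed Euclidean ball of radius $r$ around the origin. The letters $c,C$ denote positive absolute constants. Throughout,
$$d\ge2,\qquad 0<\rho\le(10d)^{-4},\qquad L=\log(1/\rho),\qquad 0<\varepsilon\le\tfrac1{20},\qquad \kappa\in[10,\infty],\qquad \alpha=\varepsilon/\kappa .$$

**Definition 1.** An *instance* consists of a closed convex set $\mathcal X$ with $B_\rho\subseteq\mathcal X\subseteq B_1\subset\mathbb R^d$, a unit reward vector $\theta$, and a *population*, which is the distribution of a random closed convex set $K$. The *rejection rate* is
$$V(x)=P(x\notin K),$$
and we assume $V\le\alpha$ on $B_\rho$. The learner knows everything except the population. A query at $x\in\mathcal X$ reveals whether $x\in K$ for a new independent draw of $K$. An answer $\hat x\in\mathcal X$ is *correct* if
$$V(\hat x)\le\varepsilon\quad\text{and}\quad \theta^T\hat x\ge \mathrm{OPT}-\rho,\qquad\text{where }\ \mathrm{OPT}=\sup\{\theta^Tx: x\in\mathcal X,\ V(x)\le\alpha\}.$$

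In the cookie example, $K$ contains the recipes that one customer likes, and $B_\rho$ surrounds the recipe currently on sale. Some starting ball is needed even when everybody agrees. The restriction on $\rho$ is harmless for upper bounds, because $\rho$ can always be decreased.

**Definition 2.** The *query complexity* $N$ is the smallest query budget with which a randomized algorithm answers every instance correctly with probability at least $2/3$. We write $N_{\rm lin}$ for the same quantity when every $K$ is a halfspace.

### 3.1 Lower Bounds

**Theorem 1 (Lower bound).**
$$N\ \ge\ \frac c\varepsilon\,\exp\Big(\frac{c\,dL}{\kappa}\Big).$$

The proof is in Appendix A.1. A group of people of mass about $\varepsilon$ accept cylinders around a hidden axis $u$. Their radii are spread over about $L$ scales, so each scale carries mass about $\varepsilon/L$. Alone, they would reveal $u$.

We add a minority of mass at most $\alpha$, whose answers cancel the dependence on $u$ exactly outside a narrow cone around $u$. The minority's sets are essentially cones, so the same people hide $u$ at every scale. This produces the factor $L$.

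One might hope that the hardness requires curved constraints. The next theorem shows that it does not.

**Theorem 2 (Linear constraints).**
$$N_{\rm lin}\ \ge\ \frac c\varepsilon\,\exp\Big(c\min\Big\{d,\ \frac{dL}{\kappa\log d}\Big\}^{1/3}\Big).$$

For $L$ polynomial in $d$, a polynomial algorithm therefore needs $\kappa=\Omega(dL/\log^4d)$. Letting a single linear constraint vary from person to person already produces almost the full threshold.

### 3.2 Sending the Optimum to Infinity

Our algorithm guesses a reward level $v\in(0,1]$ and changes coordinates by
$$x(y)=\frac{v\,y}{1+\theta^Ty}.$$
It shows $x(y)$ to a *panel* of $k=\lceil1/\varepsilon\rceil$ new people, who reject $y$ if any one of them rejects $x(y)$. If $1+\theta^Ty\le0$ or $x(y)\notin\mathcal X$, then $y$ is rejected without a query. Let $f(y)$ be the probability of rejection, and put $\beta=4/\kappa$.

**Lemma 1.**

(a) $f\le\beta$ on $B_{\rho/2}$.

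(b) If $f(y)\le1/3$ and $\|y\|\ge2/\rho$, then $V(x(y))\le\varepsilon/2$ and $\theta^Tx(y)\ge v-\rho/2$.

(c) If $v<\mathrm{OPT}$, there are a direction $y^*\neq0$ and nonnegative functions with $f=f^\downarrow+f^\uparrow$, where $f^\downarrow$ is nonincreasing along $y^*$, $f^\uparrow$ is nondecreasing along $y^*$, and $f^\uparrow\le\beta$.

The task is now to get far from the origin while keeping $f$ small. We explore with Gaussians. The next lemma bounds the cost of stretching a Gaussian along $y^*$ in terms of the slopes in that direction.

**Lemma 2.** In the setting of Lemma 1(c), let $M$ be invertible, $\xi\sim\mathcal N(0,I)$ and $y=\mu+M\xi$. Put $\nu=M^{-1}y^*/\|M^{-1}y^*\|$ and $\zeta=\nu^T\xi$. Then $s=\mathbb E[(f^\uparrow-f^\downarrow)(y)\,\zeta]$ is nonnegative, and for all $m\ge1$,
$$\mathbb E[f(y)(\zeta^2-1)]\le ms+me^{-m^2/2}.$$

### 3.3 An Algorithm Using One Question per Person

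**State.** The algorithm maintains $d$ Gaussians $\mathcal N(\mu_i,MM^T)$ with a shared covariance. Its state is the $d\times2d$ matrix $Z=[M\,|\,\mu_1,\dots,\mu_d]$. Define
$$f_i=\mathbb Ef(\mu_i+M\xi),\qquad w_i=e^{-mf_i}+e^{-m/20},\qquad \pi(Z)=|\det M|^d\prod_{i=1}^dw_i .$$

**Moves.** Let $E_{ab}$ be a matrix unit and $M_a$ the $a$-th column of $M$. There are $n=2d^2$ moves $g_j^t$, each with a step length $t$:

- A *matrix move* replaces $M$ by $M\exp(tE_{ab})$.
- A *mean move* replaces one $\mu_i$ by $\mu_i+tM_a$.

**Parameters.** For a sufficiently large absolute constant $C_0$, set
$$m=\lceil C_0dL\rceil,\qquad \sigma=\frac{\rho}{100d},\qquad R=\frac8\rho,\qquad h=m^{-8}e^{-2\beta m},\qquad T=\Big\lceil\frac{16md}{h^4}\Big\rceil .$$

> **Algorithm 1: Escape$(v)$**
>
> 1. Set $Z=[\sigma I\,|\,0]$. Add independent uniform noise from $[-\frac{\sigma}{2d},\frac\sigma{2d}]$ to every entry.
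> 2. Repeat steps 3–6 a total of $T+1$ times, then return the list of candidates.
> 3. Draw one $y$ from each Gaussian. List $x(y)$ as a candidate if it lies in $\mathcal X$ and has reward at least $v-\rho/2$.
> 4. With probability $1/2$, end this repetition. Otherwise set $Z'=g_j^{\pm h}Z$ for a uniformly random move and sign.
> 5. If $Z'$ has an entry outside $[-R,R]$, end this repetition.
> 6. Estimate each $f_i$ at $Z$ and at $Z'$ from $(100mdT)^2$ independent Gaussian draws, with one panel per draw. Move to $Z'$ with probability $\min\{1,\pi(Z')/\pi(Z)\}$, computed from the estimates.

**Recommendation.** By a Chernoff bound, $O(\varepsilon^{-1}\log(1/\delta'))$ queries distinguish $V(x)\le\varepsilon/2$ from $V(x)>\varepsilon$ with error probability $\delta'$. We call this *testing* $x$. The full algorithm runs Escape several times, tests all candidates, and chooses $v$ by bisection. For $\kappa<4000$, it instead tests every point of a grid.

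**Theorem 3 (Upper bound).** For every $\delta\in(0,1/3]$, the algorithm returns a correct answer with probability at least $1-\delta$, using at most
$$\frac{(dL)^C}{\varepsilon}\,\exp\Big(\frac{C\,dL}\kappa\Big)\log^2\frac1\delta$$
queries. The same bound holds for its real-number operations and its membership tests for $\mathcal X$.

Appendix A.2 contains the proof. The state space has entropy $O(d^2L)$, which the $d$ Gaussians share. A penalty $m=O(dL)$ per Gaussian therefore keeps at least one of them acceptable.

The main step constructs a vector field of positive divergence, which forces the walk to leave the region where it has not yet succeeded. People who reject the optimum create barriers of height at most $\beta m$. Each Gaussian crosses its barriers separately, so the walk slows down by only $e^{O(\beta m)}$.

Theorems 1 and 3 match up to the constant in the exponent and a factor $(dL)^C$. The slack can be removed when the rejection rate itself has convex sublevel sets.

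**Corollary 1.** Suppose that a query at $x$ is rejected independently with probability $V(x)$, and that all sets $\{x\in\mathcal X:V(x)\le s\}$ are closed and convex. Let $\alpha,\gamma\in(0,1)$ be arbitrary, with $V\le\alpha$ on $B_\rho$. Then $(dL)^C/\gamma^2$ queries suffice to find, with probability at least $2/3$, a point with $V\le\alpha+\gamma$ and reward at least $\mathrm{OPT}-\rho$.

This covers $V(x)=\psi(\max_j(\phi_j^Tx-\tau_j))$, with any number of unknown linear constraints and an unknown continuous increasing link $\psi$.

### 3.4 Algorithms Using Repeated Questions

Now suppose that the learner may return to any person it has met. Let $N_\infty$ be the resulting complexity, counting all questions.

**Theorem 4 (Repeated questions).**
$$c\exp\Big(\frac{c\,d}\kappa\Big)\ \le\ N_\infty\ \le\ \frac{(dL)^C}{\varepsilon}\exp\Big(\frac{C\,d}\kappa\Big).$$

The proof is in Appendix B. The upper bound combines known tools: the scenario method of Calafiore and Campi (2005), and the device of resampling until a sample contains no outliers (Kearns and Li, 1993). The lower bound shows that this combination has the optimal exponent.

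At slack $\kappa=d$, repeated questions give a complexity polynomial in $\log(1/\rho)$. With one question per person, at least $c\rho^{-c}$ queries are necessary.

## 4 Conclusion

A known reward can be optimized under the constraints of an arbitrary population of convex preferences, using one bit from each person. The cost is governed by the single ratio $d\log(1/\rho)/\kappa$. Repeated questions remove the dependence on precision from this ratio, but they do not remove the dimension.

**Limitations and future work.** The polynomial in Theorem 3 has a large degree, and we report no experiments. For linear constraints, we locate the polynomial threshold up to logarithmic factors but do not determine the exponent below it. We also leave open slacks below 10 and the exact value of a few follow-up questions.

**Broader impact.** Slack measures how many more people a decision overrules than necessary. The lower bounds show that a large excess can be forced by the feedback available, whichever algorithm is used.

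## A Proofs

### A.1 Lower Bounds

A finite measure on closed convex sets *realizes* $F$ if, for every $x\in\mathcal X$, the sets that exclude $x$ have mass $F(x)$. A measure of total mass at most one becomes a population by adding people who accept all of $\mathcal X$.

We use two standard estimates for a uniform unit vector $u\in\mathbb R^q$, where $q\ge2$:
$$P(1-u_1^2\le z)\le z^{(q-1)/2},\qquad P(|u_1|\le s)\le s\sqrt q. \tag{1}$$
The first holds because $1-u_1^2$ has density proportional to $z^{(q-3)/2}$ times the increasing function $(1-z)^{-1/2}$.

**Lemma 3.**

(a) $N\ge N_{\rm lin}\ge1/(6\varepsilon)$.

(b) Fix $\mathcal X$, $\theta$ and a function $V_0:\mathcal X\to[0,1]$. Consider an instance indexed by a random $u$, with rejection rate $V_u$, and an event $\mathcal E$ about $u$ of probability at least $9/10$. Suppose that $p\le1/4$, and that every fixed $x\in\mathcal X$ satisfies
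$$\mathbb E|V_u(x)-V_0(x)|\le3\varepsilon p,\qquad P(\mathcal E\text{ holds and }x\text{ is correct})\le p .$$
Then solving these instances requires at least $1/(10\varepsilon p)$ queries.

*Proof.* (a) Let $\mathcal X=B_1$. In one population, everybody accepts all of $\mathcal X$. In another, a $2\varepsilon$ fraction instead accepts only $\{\theta^Tx\le\rho\}$. No answer is correct for both. Their transcripts after $q$ queries are within total variation distance $2\varepsilon q$, which must be at least $1/3$.

(b) Run the algorithm with answers drawn according to $V_0$. This run is independent of $u$, so it can be coupled to agree with the true run except with probability $3\varepsilon pq$. The success probability is then at most $1/10+p+3\varepsilon pq$, which must be at least $2/3$. ∎

**Proof of Theorem 1.** By Lemma 3(a), we may assume that $dL/\kappa$ exceeds a large constant. Let $\mathcal X=B_1$, let $u$ be a uniform unit vector, and put $b=2\varepsilon/L$. For $x\in\mathcal X$, define
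$$y=u^Tx,\qquad \tilde x=(x-yu,\sqrt\rho)\in\mathbb R^{d+1},\qquad t=|y|/\|\tilde x\| .$$
Since $\|\tilde x\|^2+y^2=\rho+\|x\|^2$,
$$\log(1+\|x\|^2/\rho)=\log(\|\tilde x\|^2/\rho)+\log(1+t^2). \tag{2}$$

*The cylinders.* Give the set $\{\|\tilde x\|^2\le r\}$ weight $b\,dr/r$ for $r\in[\rho,1+\rho]$. This realizes $b\log(\|\tilde x\|^2/\rho)$ with mass $b\log(1+1/\rho)\le3\varepsilon$.

*The minority.* Let $\Lambda>0$ be a parameter, and define $t_0$ by $\log(1+t_0^2)=\Lambda$. Let $\chi$ equal one on $[0,t_0]$, decrease linearly to zero on $[t_0,2t_0]$, and vanish afterwards. Define $H$ by $H(0)=0$ and $H'(t)=2t\chi(t)/(1+t^2)$. Then $0\le H(t)\le\log(1+t^2)$, with equality on the right for $t\le t_0$. Moreover,
$$\int_0^\infty\big(|H'|+t|H''|\big)\,dt\le4\int_0^{2t_0}\frac{2t}{1+t^2}\,dt\le16\Lambda. \tag{3}$$

We claim that $H(t)$, plus a constant, can be realized with mass $O(\Lambda)$. Let $g\sim\mathcal N(0,I_{d+1})$. The variable $G=g^T\tilde x/\|\tilde x\|$ is standard normal for every $x$. When $G>0$, put $W=|y|/g^T\tilde x$, so that $t=GW$.

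Fix a smooth function $\omega$ supported in $[1,2]$ with $\mathbb E\omega(G)=1$, and let
$$\varphi(r,w)=\partial_r\partial_w\big[\omega(r)H(rw)\big]=\big(\omega(r)+r\omega'(r)\big)H'(rw)+\omega(r)\,rw\,H''(rw).$$
By (3), $\iint|\varphi|\le C\Lambda$. The fundamental theorem of calculus gives
$$H(t)=\mathbb E[\omega(G)H(GW)]=\mathbb E\int_1^2\!\!\int_0^\infty\varphi(r,w)\,\mathbf 1\{G\ge r,\,W>w\}\,dw\,dr. \tag{4}$$

Because $\tilde x$ and $y$ are affine in $x$, the following sets are closed and convex:
$$K^0=\{g^T\tilde x\ge r\|\tilde x\|,\ |y|\le w\,g^T\tilde x\},\qquad K^\pm=\{g^T\tilde x\ge r\|\tilde x\|,\ \pm y\ge w\,g^T\tilde x\}.$$
For almost every $w$,
$$\mathbf 1\{x\notin K^0\}=\mathbf 1\{G<r\}+\mathbf 1\{G\ge r,W>w\},$$
$$\mathbf 1\{x\notin K^+\}+\mathbf 1\{x\notin K^-\}=2-\mathbf 1\{G\ge r,W>w\}.$$

Give $K^0$ weight $\max(\varphi,0)\,dw\,dr$, give each of $K^\pm$ weight $\max(-\varphi,0)\,dw\,dr$, and average over $g$. By (4), this realizes $H(t)+c_0$, where $c_0\ge0$ depends on neither $x$ nor $u$. The total mass, and hence also $c_0$, is at most $C_1\Lambda$ for an absolute constant $C_1$. This proves the claim.

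Multiply these weights by $b$ and choose $\Lambda=L/(4C_1\kappa)$. The minority then has mass at most $\alpha/2$.

*The instance.* The two groups together have mass less than one, and they give
$$V_u(x)=b\big(\log(\|\tilde x\|^2/\rho)+H(t)+c_0\big).$$
On $B_\rho$, we have $V_u\le b\rho+\alpha/2\le\alpha$, because $L/\kappa\ge1/d\ge4\rho$. So the instance is valid.

Let $V_0(x)=b(\log(1+\|x\|^2/\rho)+c_0)$. By (2), $V_u(x)=V_0(x)$ when $t\le t_0$, and $|V_u-V_0|\le3\varepsilon$ always. If $t>t_0$, then $1-y^2/\|x\|^2<e^{-\Lambda}$. By (1), this has probability at most
$$p=e^{-(d-1)\Lambda/2}\le1/4 .$$

All cylinders contain $\pm u$, so $\mathrm{OPT}\ge|\theta^Tu|$. By (1), the event $\mathcal E=\{|\theta^Tu|\ge1/(10\sqrt d)\}$ has probability at least $9/10$. On $\mathcal E$, a correct answer satisfies $\|x\|^2\ge1/(196d)\ge\sqrt\rho$, and hence $V_0(x)>bL/2=\varepsilon$. It must therefore have $t>t_0$. Lemma 3(b) gives $N\ge1/(10\varepsilon p)$, which is the claimed bound. ∎

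For Theorem 2, we first realize logarithms of quadratic functions with halfspaces.

**Lemma 4.** Let $\ell$ be affine and positive on $\mathcal X$. Let $A:\mathbb R^d\to\mathbb R^q$ be affine, with $\|A\|\le r\ell$ on $\mathcal X$. Then halfspaces realize $F=\log(1+\|A\|^2/\ell^2)$ with a mass $\mathfrak m\le8\log(1+qr^2)$ that depends only on $q$ and $r$. They also realize $\mathfrak m-F$ with the same mass.

*Proof.* Define
$$\psi(s)=\int_0^1\frac{1-e^{-\lambda s^2/2}}{\lambda\sqrt{1-\lambda}}\,d\lambda .$$
This function is even and increases on $[0,\infty)$. For a standard normal $\zeta$ and $a\ge0$,
$$\mathbb E\psi(\sqrt a\,\zeta)=\int_0^1\frac{1-(1+\lambda a)^{-1/2}}{\lambda\sqrt{1-\lambda}}\,d\lambda=\log(1+a).$$
Indeed, the last two expressions both vanish at $a=0$ and have derivative $1/(1+a)$. The inequality $1-e^{-a/2}\le4(1-(1+a)^{-1/2})$ then gives $\psi(s)\le4\log(1+s^2)$.

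Let $g\sim\mathcal N(0,I_q)$. Give the halfspace $\{g^TA(x)\le s\,\ell(x)\}$ weight $2\psi'(s)\,ds$ for $0\le s\le r\|g\|$, and average over $g$. The mass that excludes $x$ is $\mathbb E\psi(g^TA(x)/\ell(x))=F(x)$. By Jensen's inequality, the total mass is $2\mathbb E\psi(r\|g\|)\le8\log(1+qr^2)$. The opposite closed halfspaces realize $\mathfrak m-F$. ∎

**Proof of Theorem 2.** Let
$$k=\Big\lfloor\tfrac1{26}\min\Big\{d,\frac{dL}{\kappa\log d}\Big\}^{1/3}\Big\rfloor,\qquad \tau=\frac d{64k},\qquad b=\frac\varepsilon L,\qquad v=\frac1{\sqrt d}.$$
By Lemma 3(a), we may assume $k\ge3$. Then $4k^2\le\tau\le d/16$ and $\alpha\ge b/d$.

Put $w(x)=v-\theta^Tx$ and $\mathcal X=\{x\in B_1:w(x)\ge\rho\}$. Let $u=v\theta+\sqrt{1-v^2}\,u'$, where $u'$ is a uniform unit vector orthogonal to $\theta$. Write $y=u^Tx$ and $Q=w^2+\|x\|^2$.

*People who accept the optimum.* Apply Lemma 4 with $A=x-yu$, $\ell=w$ and $r=1/\rho$. It realizes $b\log((Q-y^2)/w^2)$ with mass at most $8b\log(1+d/\rho^2)\le18\varepsilon$.

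*The minority.* Let $0=t_0<\dots<t_k=\tau$ be the extremal points of the Chebyshev polynomial $T_k$, rescaled to $[0,\tau]$. Let $\lambda_j$ be the Lagrange weights for which $P(-1)=\sum_j\lambda_jP(t_j)$ for all polynomials $P$ of degree at most $k$. These weights sum to one, alternate in sign, and satisfy $\lambda_0\ge1$. Taking for $P$ the rescaled Chebyshev polynomial gives
$$|1-\lambda_0|+\sum_{j\ge1}|\lambda_j|=T_k(1+2/\tau)-1\le\cosh(2k/\sqrt\tau)-1\le\frac{4k^2}\tau\le1. \tag{5}$$

For $t\in[0,\tau]$, we have $Q+ty^2=v^2/2+\|A_t(x)\|^2$, where
$$A_t(x)=\big(x-(\theta^Tx)\theta,\ \sqrt2(\theta^Tx-v/2),\ \sqrt t\,y\big)$$
and $\|A_t\|^2\le d$ on $\mathcal X$. Lemma 4 with $\ell=v/\sqrt2$ therefore realizes either sign of $\log(Q+ty^2)$, up to a constant independent of $u$, with mass at most $32\log d$. By (5), halfspaces realize
$$b\Big(\log Q-\sum_j\lambda_j\log(Q+t_jy^2)\Big)+c_0$$
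with mass at most $128bk^2\log d/\tau\le\alpha/2$. Here $c_0\in[0,\alpha/2]$ is the mass used for the terms with negative coefficients, and it does not depend on $u$.

*The instance.* The total mass is at most one. On $B_\rho$, we have $V_u\le4bd\rho^2+\alpha/2\le\alpha$, so the instance is valid. Let $V_0=b\log(Q/w^2)+c_0$. Both $V_0$ and $V_u$ take values in $[0,3\varepsilon]$. With $z=y^2/Q$,
$$V_u-V_0=b\Big(\log(1-z)-\sum_j\lambda_j\log(1+t_jz)\Big).$$

Suppose that $\tau z\le1/4$. The degree-$k$ Taylor polynomial of $t\mapsto\log(1+tz)$ then has error at most $4^{-k}/3$ for $|t|\le\tau$. The polynomial terms cancel, and $\sum_j|\lambda_j|\le2$. Hence $|V_u-V_0|\le b\,4^{-k}$.

If instead $\tau z>1/4$, then $|u'^Tx|>\|x\|/(4\sqrt\tau)$, because $v\le1/(4\sqrt\tau)$. By (1), this has probability at most $\exp(-(d-2)/(32\tau))\le e^{-k}$.

Only the minority can reject the point $(1-\rho/v)u\in\mathcal X$, so $\mathrm{OPT}=v-\rho$. A correct answer thus has $w\le2\rho$ and $\|x\|\ge v/2$. This gives
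$$V_0(x)\ge b\log\frac1{16d\rho^2}\ge\frac{3\varepsilon}2,$$
so a correct answer must have $\tau z>1/4$. Lemma 3(b), with $p=2e^{-k}$ and $\mathcal E$ the sure event, completes the proof. ∎

### A.2 The Escape Algorithm

**Proof of Lemma 1.** (a) If $\|y\|\le\rho/2$, then $\|x(y)\|\le\rho$. Hence $f(y)\le k\alpha\le\beta$.

(b) Since $f(y)<1$, we have $x(y)\in\mathcal X$. The inequality $(1-V(x(y)))^k\ge2/3$ gives $V(x(y))\le\varepsilon/2$. Since $\|x(y)\|\le1$,
$$v-\theta^Tx(y)=\frac v{1+\theta^Ty}\le\frac1{\|y\|}\le\frac\rho2 .$$

(c) Choose $x^\circ\in\mathcal X$ with $V(x^\circ)\le\alpha$ and $\theta^Tx^\circ>v$. Let $x^*$ be the point of the segment $[0,x^\circ]$ with reward $v$. By convexity of each person's set, $V(x^*)\le V(0)+V(x^\circ)\le2\alpha$. Put $y^*=x^*/v$.

Let $S$ be the random set of points $y$ that a panel accepts. It is convex, as the preimage of a convex set under a linear-fractional map. Let $S^+=S+\mathbb R_{\ge0}\,y^*$, and define
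$$f^\downarrow(y)=P(y\notin S^+),\qquad f^\uparrow(y)=P(y\in S^+\setminus S).$$
Both $S^+$ and $S^+\setminus S$ are closed under moving in direction $y^*$, the latter because $S$ is convex. This gives the two monotonicity claims.

For $y\in S$ and $t\ge0$, the point
$$x(y+ty^*)=\frac{(1+\theta^Ty)\,x(y)+t\,x^*}{1+\theta^Ty+t}$$
is a convex combination of $x(y)$ and $x^*$. Hence $S^+=S$ whenever the whole panel accepts $x^*$. It follows that $f^\uparrow\le2k\alpha\le\beta$. ∎

**Proof of Lemma 2.** Condition on the component of $\xi$ orthogonal to $\nu$. Since $M\nu$ is a positive multiple of $y^*$, both $f^\uparrow(y)$ and $-f^\downarrow(y)$ become nondecreasing functions $\varphi$ of $\zeta$, each with total variation at most one. Let $\gamma$ be the standard normal density. Integration by parts gives
$$\mathbb E[\varphi(\zeta)\zeta]=\int\gamma\,d\varphi\ge0,\qquad \mathbb E[\varphi(\zeta)(\zeta^2-1)]=\int z\gamma(z)\,d\varphi(z).$$
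Apply $|z|\gamma(z)\le m\gamma(z)+m\gamma(m)$ to both functions, add the results, and use $2\gamma(m)\le e^{-m^2/2}$. ∎

**Proposition 1.** Let $\kappa\ge4000$ and $v<\mathrm{OPT}$. With probability at least $1/6$, Escape$(v)$ lists a candidate with $V\le\varepsilon/2$.

*Proof.* We have $\beta\le1/1000$ and $d\le m$. We take $C_0$ large enough that each fixed polynomial in $m$ appearing below is at most $e^{m/1000}$. Until Step 5, we assume that the walk uses the exact values $f_i$.

Every move preserves the measure $\lambda(dZ)=|\det M|^{-d}\,dZ$. The walk is therefore reversible on the box $\mathcal B=[-R,R]^{d\times2d}$ with respect to the finite measure
$$\Pi(dZ)=\pi(Z)\,\lambda(dZ)=\prod_iw_i\ dZ .$$
Let $\Omega\subseteq\mathcal B$ contain the states in which all entries of $M$ lie in $[-R/2,R/2]$, and each $i$ satisfies $\|\mu_i\|_\infty\le R/2$ or $f_i>1/10$. We show that the walk leaves $\Omega$, and that it then has a good Gaussian.

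*Step 1: A vector field of positive divergence.* Let $\nu=\nu(M)$ and $\zeta$ be as in Lemma 2. Let $s_i$ be the slope $s$ of that lemma for the $i$-th Gaussian. Put
$$f_i^\uparrow=\mathbb Ef^\uparrow(\mu_i+M\xi),\qquad f_i^\downarrow=f_i-f_i^\uparrow,\qquad p_i=e^{-mf_i}/w_i\le1 .$$
To the matrix moves and the mean moves, respectively, assign
$$J_{ab}=\nu_a\nu_b\,\pi,\qquad J^{(i)}_a=m\,\nu_a\,e^{2mf_i^\uparrow}p_i\,\pi .$$

Write $D_{ab}$ and $D_a^{(i)}$ for derivatives along the moves. Differentiating the Gaussian density gives
$$D_{ab}f_i=\mathbb E[f(\mu_i+M\xi)(\xi_a\xi_b-\delta_{ab})],\qquad D^{(i)}_af_i=\mathbb E[f(\mu_i+M\xi)\,\xi_a],$$
and likewise for $f^\uparrow$ and $f^\downarrow$.

A matrix move multiplies $M^{-1}y^*$ by $\exp(-tE_{ab})$. Therefore $D_{ab}\nu_l=-(\delta_{al}-\nu_a\nu_l)\nu_b$, and summing gives $\sum_{a,b}D_{ab}(\nu_a\nu_b)=-(d-1)$. Also,
$$D_{ab}\log\pi=d\,\delta_{ab}-m\sum_ip_iD_{ab}f_i .$$
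Combining these identities,
$$\sum_{a,b}D_{ab}J_{ab}=\pi\Big(1-m\sum_ip_i\,\mathbb E[f(\mu_i+M\xi)(\zeta^2-1)]\Big).$$

The function $J_a^{(i)}$ depends on $\mu_i$ only through the factor $\exp(m(f_i^\uparrow-f_i^\downarrow))$. Hence
$$\sum_aD_a^{(i)}J_a^{(i)}=m^2e^{2mf_i^\uparrow}p_is_i\,\pi\ \ge\ m^2p_is_i\,\pi .$$
Now index all $n$ moves by $j$. Lemma 2 shows that, at every state,
$$\sum_jD_jJ_j\ \ge\ \big(1-dm^2e^{-m^2/2}\big)\pi\ \ge\ \pi/2. \tag{6}$$

*Step 2: A discrete flow.* Each move acts on at most two coordinates of $\xi$. Gaussian averages of $[0,1]$-valued functions therefore have first and second derivatives $O(1)$ along every move. The same holds for $\nu$.

It follows that the logarithms of $\pi$, $p_i\pi$ and $e^{2mf_i^\uparrow}p_i\pi$ have first derivatives $O(m^2)$ and second derivatives $O(m^3)$. These three functions thus change by a factor of at most two during a step of length $h$. Moreover, for $|t|\le h$,
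$$|J_j(g_j^tZ)|+|D_j^2J_j(g_j^tZ)|\le Cm^5e^{2\beta m}\pi(Z)\le\frac{\pi(Z)}{8nh}. \tag{7}$$

Let $I_j(Z)=J_j(Z)$ if both $Z$ and $g_j^hZ$ lie in $\mathcal B$, and let $I_j(Z)=0$ otherwise. We claim that
$$\sum_j\big(I_j(Z)-I_j(g_j^{-h}Z)\big)\ \ge\ \frac h4\,\pi(Z)\qquad\text{for all }Z\in\Omega. \tag{8}$$

With $J_j$ in place of $I_j$, the sum is at least $(h/2-h/16)\pi(Z)$, by (6), (7) and Taylor's theorem. It remains to bound the terms removed at the boundary.

From $Z\in\Omega$, no matrix move leaves $\mathcal B$. A move of $\mu_i$ can leave $\mathcal B$ only if $\|\mu_i\|_\infty>R/2$. In that case $f_i>1/10$, so $p_i\le e^{-m/20}$. At most $2n$ terms are removed, and each has absolute value at most $2me^{2\beta m-m/20}\pi(Z)$. Their total is at most $h\pi(Z)/8$, which proves (8).

*Step 3: A spectral bound.* Let $P$ be the transition operator of the walk, and let $\varphi\in L^2(\Pi)$ vanish outside $\Omega$. Write $\varphi_j=\varphi\circ g_j^h$. Let $c_j(Z)=\min\{\pi(Z),\pi(g_j^hZ)\}$ if both states lie in $\mathcal B$, and let $c_j(Z)=0$ otherwise. The Dirichlet form is
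$$\mathcal D(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\Pi=\frac1{4n}\sum_j\int c_j(\varphi-\varphi_j)^2\,d\lambda .$$

By (7), $|I_j|\le c_j/(4nh)$. Multiply (8) by $\varphi^2$ and integrate. The invariance of $\lambda$ and the Cauchy–Schwarz inequality give
$$\frac h4\|\varphi\|_\Pi^2\le\sum_j\int I_j(\varphi^2-\varphi_j^2)\,d\lambda\le\frac1{4nh}\sqrt{4n\mathcal D(\varphi)}\,\sqrt{4n}\,\|\varphi\|_\Pi .$$
Thus $\mathcal D(\varphi)\ge(h^4/16)\|\varphi\|_\Pi^2$. The walk is lazy, so $P$ is positive semidefinite. Consequently,
$$\|\mathbf 1_\Omega P\,\mathbf 1_\Omega\|\le1-h^4/16. \tag{9}$$

*Step 4: The walk escapes with a good Gaussian.* In every initial state, $\mathbb E\|\mu_i+M\xi\|^2\le3d\sigma^2$. Markov's inequality and Lemma 1(a) give $f_i\le1/100$ for all $i$. The initial density with respect to $\Pi$ is therefore at most
$$W=(d/\sigma)^{2d^2}e^{md/100}.$$
By reversibility, the same bound holds at all later times. Since $2Rd/\sigma\le\rho^{-3}$ and $m\ge700dL$,
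$$W\,2^d\operatorname{vol}(\mathcal B)\le e^{md/50}. \tag{10}$$

We have $\Pi(\mathcal B)\le2^d\operatorname{vol}(\mathcal B)$. By (9) and (10), the probability of staying in $\Omega$ through time $T$ is at most
$$\sqrt{W\,\Pi(\mathcal B)}\ e^{-Th^4/16}\le1/100 .$$

If every $f_i$ exceeds $1/10$, then $\prod_iw_i\le2^de^{-md/20}$. By (10), the walk is in such a state with probability at most $e^{-3md/100}$ at any fixed time. Since $T\le e^{m/100}$, it visits one by time $T$ with probability at most $1/100$.

With probability at least $0.98$, the walk therefore leaves $\Omega$ by time $T$, and at its first exit some $f_i$ is at most $1/10$. By the definition of $\Omega$, we can choose this $i$ so that $\mu_i$ or $M$ has an entry of absolute value greater than $R/2$.

Consider the draw $y$ from this Gaussian at the exit time. One coordinate of $y$ has absolute mean or standard deviation greater than $R/2$. Hence $\|y\|\ge R/4=2/\rho$ with probability at least $1/2$. By Markov's inequality, $f(y)>1/3$ with probability at most $3/10$. By Lemma 1(b), the draw gives the required candidate with probability at least $1/5$.

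*Step 5: Estimation error.* Each estimate of an $f_i$ has expected error at most $1/(200mdT)$. The function $\log w_i$ is $m$-Lipschitz in $f_i$, and $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz. Each acceptance probability is thus off by at most $1/(100T)$. The actual walk can be coupled to agree with the exact walk through time $T$, except with probability $1/100$. The success probability is at least $0.98/5-0.01>1/6$. ∎

**Proof of Theorem 3.** First let $\kappa\ge4000$. Start with the interval $[v_-,v_+]=[0,1]$ and with $\hat x=0$. While $v_+-v_->\rho/2$, run Escape $O(\log(L/\delta))$ times at the midpoint $v$, and test all candidates. If one passes, store it as $\hat x$ and set $v_-=v$. Otherwise set $v_+=v$.

There are $O(L)$ rounds. By Proposition 1, with probability at least $1-\delta/2$, every round with $v<\mathrm{OPT}$ lists a candidate with $V\le\varepsilon/2$. Choose the error probabilities of the tests to sum to $\delta/2$. With probability at least $1-\delta$, we then always have
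$$V(\hat x)\le\varepsilon,\qquad \theta^T\hat x\ge v_--\rho/2,\qquad \mathrm{OPT}\le v_+ .$$
The final $\hat x$ is therefore correct.

Each run uses $O(m^2d^3T^3/\varepsilon)$ queries and lists at most $d(T+1)$ candidates. Each query requires $O(d^2)$ operations. Since $T\le(dL)^C\exp(CdL/\kappa)$, the stated bounds follow.

Now let $10\le\kappa<4000$. Choose $x^\circ\in\mathcal X$ with $V(x^\circ)\le\alpha$ and reward at least $\mathrm{OPT}-\rho/4$. Every point of the ball $(1-\rho/4)x^\circ+(\rho/4)B_\rho$ lies in $\mathcal X$, has $V\le2\alpha\le\varepsilon/2$, and has reward at least $\mathrm{OPT}-\rho$. A fixed grid with $\exp(O(dL))=\exp(O(dL/\kappa))$ points meets every such ball. Test all grid points in $\mathcal X$, and return the best one that passes. ∎

**Proof of Corollary 1.** Consider the artificial population $\tilde K=\{x\in\mathcal X:V(x)\le\alpha+\gamma U\}$, where $U$ is uniform on $[0,1]$. Its rejection rate $\tilde V$ is $(V-\alpha)/\gamma$, clipped to $[0,1]$. Apply Theorem 3 with $\kappa=\infty$, $\varepsilon=1/20$ and $\delta=1/10$. It returns the required point after at most $q=(dL)^C$ artificial queries.

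To simulate one such query, estimate $V(x)$ from $\lceil(5q/\gamma)^2\rceil$ real queries, and reject with the resulting estimate of $\tilde V(x)$ as the probability. The rejection probability is off by at most $1/(10q)$. The simulation therefore adds at most $1/10$ to the failure probability. ∎

## B Repeated Questions

This appendix proves Theorem 4.

### B.1 Upper Bound

We use two published results.

- **Scenario bound** (Calafiore and Campi, 2005). Consider a convex program in $\mathbb R^d$ with $n$ independent and identically distributed convex constraints, such that every subproblem has a unique solution. A further independent constraint excludes the solution with probability at most $(d+1)/(n+1)$.
- **Membership oracles** (Grötschel et al., 1988, Section 4.3). Given a membership oracle for a convex body between $B_r$ and $B_1$, one can maximize a concave quadratic with bounded coefficients over it, up to error $\eta$ in value and feasibility, with $\mathrm{poly}(d,\log(1/(r\eta)))$ oracle calls.

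Let $r=\rho^2$. A closed convex set that misses a point of $B_r$ misses a halfspace containing at least a third of the volume of $B_\rho$. Averaging $V$ over $B_\rho$ gives $P(K\not\supseteq B_r)\le3\alpha$.

Choose $x^\circ\in\mathcal X$ with $V(x^\circ)\le\alpha$ and reward at least $\mathrm{OPT}-\rho/4$. Call a person *regular* if their set contains both $B_r$ and $x^\circ$. Sample $n=\lceil20(d+1)/\varepsilon\rceil$ people. All are regular with probability at least $(1-4\alpha)^n\ge e^{-Cd/\kappa}$. Condition on this event.

Let $x_n$ maximize $\theta^Tx-(\rho/4)\|x\|^2$ over the points of $\mathcal X$ that all sampled people accept. Its reward is at least $\mathrm{OPT}-\rho/2$. By the scenario bound and Markov's inequality, with probability at least $1/2$, at most an $\varepsilon/10$ fraction of regular people reject $x_n$.

By strong concavity, $n(dL)^C$ questions find a point $\tilde x$ within distance $\rho r/4$ of $x_n$. Then
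$$\hat x=(1-\rho/4)\tilde x\ \in\ (1-\rho/4)x_n+(\rho/4)B_r .$$
So $\hat x$ lies in $\mathcal X$, has reward at least $\mathrm{OPT}-\rho$, and is accepted by every regular person who accepts $x_n$. Hence $V(\hat x)\le4\alpha+\varepsilon/10\le\varepsilon/2$.

Repeat this procedure $O(e^{Cd/\kappa})$ times, stopping each attempt at its query budget. Test the results, and return the best one that passes. ∎

### B.2 Lower Bound

Let $p=1/(8\kappa)$ and $k=pd/16$. At least one query is always necessary, so we may assume $pd\ge100$. Take $\mathcal X=B_1$ and $\theta=(1,\dots,1)/\sqrt d$. Let $u=z/\sqrt d$, where $z$ has independent Bernoulli$(p)$ coordinates. With $\mathrm{kl}$ denoting binary relative entropy, define
$$D=\Big\{\frac q{\sqrt d}:q\in[0,1]^d,\ \sum_i\mathrm{kl}(q_i,p)\le k\Big\},\qquad K_0=\operatorname{conv}(D\cup B_\rho),\qquad K_u=\operatorname{conv}(K_0\cup\{u\}).$$
Give $K_u$ mass $2\varepsilon$, and give each halfspace $\{x_i\le\rho\}$ mass $4\varepsilon/d$. Everybody else accepts everything. All of these sets contain $B_\rho$.

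By Chebyshev's inequality, $|\sum_iz_i-pd|\le pd/2$ with probability at least $0.96$. On this event, $V(u)\le6\varepsilon p\le\alpha$, and so $\mathrm{OPT}\ge p/2$.

We claim that a correct answer $x$ then lies in $K_u\setminus K_0$. It must lie in $K_u$, whose mass exceeds $\varepsilon$. Suppose that $x\in K_0$, and write $x=\lambda q/\sqrt d+(1-\lambda)x'$ with $q/\sqrt d\in D$ and $x'\in B_\rho$. Its reward forces $\lambda\ge p/2-2\rho\ge p/4$.

Since $\mathrm{kl}(q_i,p)\ge p/8$ whenever $q_i\le p/2$, at least $d/2$ coordinates have $q_i>p/2$. In each of them, $x_i\ge p^2/(8\sqrt d)-\rho>\rho$. This gives $V(x)\ge2\varepsilon$, a contradiction.

Next, fix any $x\notin K_0$, and take a closed halfspace $H$ that contains $x$ and is disjoint from $K_0$. If $x\in K_u$, then $u\in H$. Suppose that $P(u\in H)\ge e^{-k}$. The law of $z$ given $u\in H$ would then have relative entropy at most $k$ with respect to the product measure. Relative entropy with respect to a product measure is superadditive over coordinates, so $\mathbb E[u\mid u\in H]$ would lie in $D\cap H$. This set is empty, and hence $P(x\in K_u)<e^{-k}$.

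Finally, run the algorithm with $K_0$ in place of $K_u$. This run is independent of $u$, and it agrees with the true run until some query lies in $K_u\setminus K_0$. With $N_\infty$ questions, the success probability is therefore at most $0.04+(N_\infty+1)e^{-k}$. This must be at least $2/3$, and $k=d/(128\kappa)$, which proves the bound. ∎
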